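\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\GPP}{\mathbb{G}_{PP}}
\newcommand{\GPR}{\mathbb{G}_{PR}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Po}{\mathrm{Poisson}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A cascade of phase transitions in random set packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how many phases the Maximum Set Packing problem has when the set sizes are Poissonian of mean $d$ and every element lies in $c$ sets, exactly or on average. For sufficiently large $d$, the region where the usual replica symmetric solution is unstable contains a sequence of bands, labelled $k=2,3,\ldots$. We prove that in the $k$-th band the value of the linear relaxation is given exactly by a cavity solution whose fields are multiples of $1/k$. Inside that band the relaxation is asymptotically tight if the mean number of sets of size $k$ through an element is above $(1+o(1))e^{k-1}$, and it is not tight if this number is below $(1-o(1))e^{k-1}$. It follows that the independence ratio of a sparse random intersection graph with large mean set size $d$ has at least $(1-o(1))\log d$ singularities as a function of the density, with the integrality gap closing and reopening as many times. Its linear relaxation has at least $d^{1/20}$ singularities. For large $c$, the strong independence ratio of the random $c$-uniform hypergraph has at least $(1-o(1))\log\log c$ singularities as a function of the average degree.
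\end{abstract}
\maketitle

\section{Introduction}

Let $S_1,\ldots,S_N$ be subsets of $F=\{1,\ldots,M\}$. The Maximum Set Packing (MSP) problem asks for the largest number of them that are pairwise disjoint:
\begin{equation}
\textit{maximize}\quad\sum_i x_i\qquad\textit{subject to}\quad\sum_{i\,:\,r\in S_i}x_i\le1\quad\forall r\in F,\qquad x_i\in\{0,1\}.
\label{ip}
\end{equation}
We write $N\rho_G$ for the optimum of an instance $G$, and $N\rho_G^{\LP}$ for the optimum of the linear programming (LP) relaxation $0\le x_i\le1$. The difference $\rho_G^{\LP}-\rho_G$ is the \textit{integrality gap}.

For random sets of size two the limit of $\rho_G$ was found by Karp and Sipser \cite{KS}, and their result was extended to general degree distributions in \cite{BLS}. Lucibello and Ricci-Tersenghi \cite{LRT} treated general sets. They derived a replica symmetric (RS) formula from cavity fields in $\{0,1\}$ and tied its validity to the success of a generalized leaf removal. Two of their ensembles, $\GPP(d,c)$ and $\GPR(d,c)$, have Poissonian set sizes. In the first, $\rho_G$ is the independence ratio of a random intersection graph. In the second, it is the strong independence ratio of a random $c$-uniform hypergraph. Their phase diagram for $\GPP$ consists of two regions, one where the RS formula holds and one attributed to replica symmetry breaking. Takabe and Hukushima \cite{TH} arrived at a similar picture for covering problems, where the LP relaxation appears to fail at the leaf removal threshold.

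Here we ask how many phases these two ensembles really have, and we show that the number is unbounded. The reason is that an optimal packing prefers small sets. For $k\ll d$, an element meets $d/k$ times more sets of size $k+1$ than of size $k$. There is thus a band of densities in which sets of size $k$ are plentiful and smaller ones are rare, and there a typical element is worth exactly $1/k$ of a set. For large $d$ we compute the LP value in each band, and we decide whether it is attained by a packing everywhere in the band except in a narrow window (Theorem \ref{main}). Counting bands gives the numbers of transitions stated in the abstract (Theorems \ref{tPP}--\ref{tLP}). We know of no earlier exact formula for $\rho_G$ in these two ensembles beyond the leaf removal region, nor of a prediction of such a cascade.

Several ingredients have precedents. Fields with rational values appear in the replica treatment of satisfiability \cite{MZ}, and a half-integer ansatz, close in form to our case $k=2$, is used heuristically in \cite{TH}. The scale $e^{k-1}$ is the threshold of Cooper, Frieze, Molloy and Reed \cite{CFMR} for perfect matchings in random regular $k$-uniform hypergraphs. See \cite{FP} for a recent contiguity theorem in that model, \cite{VY} for the same scale in a planted model, and \cite{MMR} for a cavity analysis of the weighted problem. The Frankl--R\"odl--Pippenger theorem, in the form of \cite{Kahn}, rounds fractional matchings with small weights, but at bounded degree it loses a constant fraction. That loss would hide the transitions, so we need a rounding that loses only $o(N)$.

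We obtain it by combining the resampling of Bordenave and Caputo \cite{BC}, a weighted second moment as in \cite{AP}, and the use of concentration introduced by Frieze \cite{Fr}. The separation into a well connected bulk and finite defects follows the strategy of Anastos and Frieze for long cycles \cite{AF}. Fractional matchings were derived from expansion in \cite{DK}, and our $\ell^1$ estimate is related to those of \cite{BGIKS}.

The plan is the following:
\begin{itemize}
\item Section \ref{sec:model} defines the ensembles and the bands.
\item Section \ref{sec:rs} introduces the fractional cavity solutions, states the main theorem and constructs the solutions on the infinite tree.
\item Section \ref{sec:exact} passes from the tree to finite instances and completes the proof.
\item Section \ref{sec:app} counts the phase transitions.
\end{itemize}

\section{Factor graph description}
\label{sec:model}

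An instance is a bipartite graph between $N$ \textit{sets} $i,j,\ldots$ and $M=\lfloor Nd/c\rfloor$ \textit{elements} $r,u,\ldots$, and $\partial$ denotes a neighbourhood. In $\GPR(d,c)$ each element is joined to $c$ sets chosen uniformly and independently. In $\GPP(d,c)$ each pair is joined independently with probability $c/N$.

We generate $\GPP$ like $\GPR$, with $\Po(c)$ choices per element, and in both ensembles we count repeated edges with multiplicity. These conventions affect a bounded expected number of sets, so they change no limit. The edges at each node are numbered at random. Given all degrees, the graph is then a uniform pairing of the half-edges of the sets with those of the elements.

Seen from a random element, the graph converges locally in probability to a unimodular tree $\mathbb T$ \cite{AL,MM}. Its root $o$ is an element, and every set has $\Po(d)$ child elements. In $\GPP$ every element has $\Po(c)$ child sets. In $\GPR$ it has $c-1$, except for the root, which has $c$.

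We call a set of size $j$ a \textit{$j$-set}. The mean number of $j$-sets through an element is
\begin{equation}
\lambda_j=c\,e^{-d}\frac{d^{j-1}}{(j-1)!},
\end{equation}
with $\lambda_j=0$ for $j\le0$. For $k\ge2$ the \textit{$k$-th band} consists of the pairs $(d,c)$ such that
\begin{equation}
L^{12}\le\lambda_k\le\frac d{L^6},\qquad L=\max\{k,\log d\}.
\label{band}
\end{equation}
We always assume that $d$ exceeds a large absolute constant $d_0$. The limit $N\to\infty$ is taken at fixed $d,c,k$, and ``w.h.p.'' means with probability tending to one in this limit. The symbol $o_d(1)$ refers to $d\to\infty$. In the $k$-th band we put
\[
\lambda=\lambda_k,\qquad\eps=L^{-3},\qquad s=e^{-L^5}.
\]
Note that $s$ is smaller than any fixed power of $1/d$. Since $\lambda_{j-1}=(j-1)\lambda_j/d$, condition \eqref{band} gives
\begin{equation}
L\le d^{1/18},\qquad c\ge e^{d/2},\qquad\lambda_{k-1}\le L^{-5},\qquad d\lambda_{k-2}\le L^{-4}.
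\label{small}
\end{equation}
In particular $k$ is the first index with $\lambda_k>1$, so different bands are disjoint. For $0\le s'\le s$ and $j\le k$ we also have
\begin{equation}
c\,\Prob\big[\Po(d(1-s'))\le j-1\big]\le e^{ds'}\sum_{a\le j}\lambda_a\le2\lambda_j .
\label{tail}
\end{equation}

Let $N_j$ be the number of $j$-sets. Then $N_j/M\to\lambda_{j+1}/d$ in probability, so w.h.p.
\begin{equation}
N_k\le\Big(1+\frac1d\Big)\frac{\lambda M}k,\qquad\sum_{j<k}(k-j)N_j\le2L^{-6}M .
\label{counts}
\end{equation}
Condition on set sizes satisfying \eqref{counts}, and reveal the $k$-sets one at a time as ordered $k$-tuples of elements. Whatever has been revealed before,
\begin{equation}
\Prob[\text{the next tuple is }(r_1,\ldots,r_k)]\le(1+1/d)\,M^{-k}.
\label{expose}
\end{equation}
Indeed the entries are independent and uniform in $\GPP$, while in $\GPR$ the probability is at most $M^{-k}(1-2\lambda/c)^{-k}$.

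\section{Replica symmetry with fractional fields}
\label{sec:rs}

\subsection{Density evolution}

The zero temperature cavity equations for problem \eqref{ip} are \cite{LRT}
\begin{equation}
t_{r\to i}=\max\{0\}\cup\Big\{1-\sum_{u\in\partial j\setminus r}t_{u\to j}\Big\}_{j\in\partial r\setminus i}.
\label{bp}
\end{equation}
Let $t_r$ be the same maximum taken over all $j\in\partial r$. If the messages $T_1,T_2,\ldots$ are i.i.d.\ and $D\sim\Po(d)$, the Bethe estimate of the packing size per element is
\begin{equation}
\Phi=\E\,t_o+\frac cd\,\E\big[(1-D)(1-T_1-\cdots-T_D)_+\big].
\label{bethe}
\end{equation}

Equation \eqref{bp} preserves $\{0,1\}$, but it also preserves $\{0,\frac1k,\ldots,1\}$ for every $k$. We describe a law on this set by $P_a=\Prob[T\le a/k]$, $0\le a<k$, and define
\begin{equation}
Q_j=c\,\Prob\Big[\sum_{b\le D}T_b=\frac jk\Big]=c\,[z^j]\exp\Big(-d(1-z)\sum_{a<k}(1-P_a)z^a\Big),\qquad R_a=\sum_{j=0}^{k-1-a}Q_j .
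\label{QR}
\end{equation}
One step of \eqref{bp} then acts on laws by
\begin{equation}
P_a'=h(R_a),\qquad0\le a<k,
\label{de}
\end{equation}
and \eqref{bethe} becomes
\begin{equation}
\Phi=\frac1k\sum_{a=0}^{k-1}\Big[1-h_0(R_a)-P_aR_a+\frac{R_a}d\Big].
\label{phi}
\end{equation}
Here $h(x)=h_0(x)=e^{-x}$ in $\GPP$, while $h(x)=(1-x/c)^{c-1}$ and $h_0(x)=(1-x/c)^c$ in $\GPR$. To obtain \eqref{phi}, use $\E[Dg(D)]=d\,\E g(D+1)$ and the identity $(k-m-n)_+=\#\{a:m\le a\le k-1-n\}$.

For $k=1$, $\frac dc\Phi$ is the RS formula of \cite{LRT}, evaluated at the fixed point $p_*$ of $f(p)=h(\lambda_1e^{dp})$. This fixed point is unstable in every band. Indeed \eqref{small} gives $f(1/d)>1/d$ and $f(3/4)<3/4$, so that $1/d<p_*<3/4$ and
\[
|f'(p_*)|\ge d\,p_*\log(1/p_*)\ge\log d .
\]

\begin{theorem}
\label{main}
Let $d\ge d_0$ and $k\ge2$, let $(d,c)$ lie in the $k$-th band, and let $G$ be drawn from $\GPP(d,c)$ or $\GPR(d,c)$. The iteration \eqref{de} started from $T\equiv1/k$ converges. Let $\Phi_k$ be the value of \eqref{phi} at the limit, and put $\rho_k=\frac dc\Phi_k$. Then:
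\begin{enumerate}
\item[(a)] $\rho_G^{\LP}\to\rho_k$ in probability, and $1-s\le k\Phi_k\le1+2L^{-6}$;
\item[(b)] if $\log\lambda_k\ge k-1+1/L$, then $\rho_G\to\rho_k$ in probability;
\item[(c)] if $\log\lambda_k\le k-1-1/L$, then $\rho_G\le(1-L^{-5})\rho_k$ w.h.p.
\end{enumerate}
\end{theorem}

For $k\le12\log\log d$, case (b) covers the whole band. The hypotheses of Theorem \ref{main} are in force until the end of Section \ref{sec:exact}.

\subsection{Weak elements}

We first single out the elements of $\mathbb T$ that might be worth less than $1/k$. Given a collection $W$ of elements, put
\[
b_r=\frac1k\,\mathbb I(r\notin W),\qquad w_i=1-\sum_{r\in\partial i}b_r .
\]
A set is \textit{active} if $w_i>0$, that is, if it has fewer than $k$ elements outside $W$. An element is \textit{clean} if it lies neither in $W$ nor in an active set. A $k$-set through $r$ is \textit{good for $r$} if all its other elements are clean.

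Let $W_0$ contain the elements whose number of $k$-sets differs from $\lambda$ by more than $\eps\lambda$. Obtain $W_{n+1}$ from $W_n$ by adding every element having more than $\eps\lambda$ $k$-sets that are not good for it with respect to $W_n$. From now on $W=\bigcup_nW_n$, and its members are called \textit{weak}. By monotonicity and local finiteness,
\begin{equation}
\text{every $r\notin W$ lies in at most $(1+\eps)\lambda$ $k$-sets, of which at least $(1-2\eps)\lambda$ are good for $r$.}
\label{good}
\end{equation}
An \textit{active component} is a connected component of the graph formed by the active sets and their elements.

\begin{lemma}
\label{lweak}
The root is weak with probability at most $s$, and so is any other given element, conditionally on its presence in $\mathbb T$. Almost surely all active components are finite.
\end{lemma}

\begin{proof}
We compare weakness with properties that depend only on descendants. The \textit{suspect} and \textit{tainted} elements are the smallest classes closed under two rules:
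\begin{itemize}
\item $r$ is suspect if its number of child $k$-sets differs from $\lambda$ by more than $\eps\lambda/2$, or if at least $\eps\lambda/2$ of them have a tainted child;
\item $r$ is tainted if it is suspect, or if it has a child set with at most $k-2$ non-suspect children.
\end{itemize}
Apply the rules in rounds, starting with no suspects. Suppose that in some round a non-root element is suspect with probability at most $s$. By \eqref{tail} it is then tainted with probability at most $s+2\lambda_{k-1}\le3L^{-5}$. The number of child $k$-sets with a tainted child is therefore binomial or Poissonian with mean at most $3kL^{-5}\lambda\le\eps\lambda/4$. The number of all child $k$-sets is binomial or Poissonian with mean $\lambda-O(\lambda/c)$.

By Chernoff's bounds, the probability of being suspect in the next round is at most $3e^{-\eps^2\lambda/20}\le s$. The final probability $s'$ is thus at most $s$. In $\GPR$ the same estimate applies to an element with $c$ or $c-2$ child sets.

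We claim that a weak element is suspect, and stays so if any one of its child sets is deleted. This is clear on $W_0$. Assume it on $W_n$ and let $r\in W_{n+1}\setminus W_n$. At least $\eps\lambda-2$ of the remaining child $k$-sets $i$ of $r$ have a child $u$ that is not clean with respect to $W_n$. If some child of $i$ lies in $W_n$, that child is tainted. Otherwise $i$ is inactive with respect to $W_n$, so $u$ has an active child set. As $u\notin W_n$, this set has at most $k-2$ children outside $W_n$, and $u$ is tainted. The claim follows, and with it the first assertion.

Consider now a descending path $r_0,i_1,r_1,\ldots,i_n,r_n$. Let $\xi_a$ indicate that $r_a$ is suspect after the deletion of $i_{a+1}$, nothing being deleted for $a=n$. Let $Y_a$ count the non-suspect children of $i_a$ other than $r_a$. If all the $i_a$ are active, the claim gives
\[
Y_a\le k-3+\xi_{a-1}+\xi_a\qquad(1\le a\le n).
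\]
The expected number of such paths from $r_0$ is at most $(cd)^n$ times the probability of these inequalities along a distinguished path. Along that path the $\xi_a$ and $Y_a$ depend on disjoint subtrees and are independent, with $\E\xi_a\le s$ and $Y_a\sim\Po(d(1-s'))$. By \eqref{small} and \eqref{tail},
\[
cd\,\Prob[Y_a\le k-3+m]\le2d\lambda_{k-2+m}\le d^m/2\qquad(m=0,1,2).
\]
The expected number of paths is therefore at most $2^{-n}(1+sd^2)^{n+1}$, which tends to zero. An infinite active component would contain an infinite descending path, so there is none.
\end{proof}

\subsection{The fixed point on the tree}

Iterate \eqref{bp} on $\mathbb T$ from $t^0\equiv1/k$, and write $t^n_{r\to i}=b_r+\tau^n_{r\to i}$. Then
\[
\tau^{n+1}_{r\to i}=\max\{-b_r\}\cup\Big\{w_j-\sum_{u\in\partial j\setminus r}\tau^n_{u\to j}\Big\}_{j\in\partial r\setminus i}.
\]
We show by induction that $\tau^n\ge0$ and that $\tau^n_{r\to i}=0$ for clean $r$. Both hold for $n=0$. If they hold at time $n$, inactive sets contribute non-positive terms to the maximum. Moreover one term equals zero: it is $-b_r$ if $r$ is weak, and otherwise it comes from a set $j\ne i$ that is good for $r$, which exists by \eqref{good}. Hence
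\begin{equation}
\tau^{n+1}_{r\to i}=\max\{0\}\cup\Big\{w_j-\sum_{u\in\partial j\setminus r}\tau^n_{u\to j}\Big\}_{j\in\partial r\setminus i,\ j\text{ active}},
\label{tau}
\end{equation}
which completes the induction.

Equation \eqref{tau} is the cavity recursion for packing the active sets with weights $w_j$. The active components are finite trees, so each message is eventually constant. This proves that \eqref{de} converges. A limiting message $t_{r\to i}$ can vanish only if $r$ is weak, so the limit law satisfies
\begin{equation}
P_0\le s .
\label{p0}
\end{equation}

The Bethe formula is exact on finite trees \cite{MM}. Its zero temperature form says that the largest weight of a packing in an active component $K$ is
\[
\mathrm{opt}(K)=\sum_{r\in K}\tau_r+\sum_{i\in K}(1-|\partial i|)\Big(w_i-\sum_{r\in\partial i}\tau_{r\to i}\Big)_+ ,
\]
where $\tau_r$ is the maximum in \eqref{tau} with no set excluded. As above, $t_r=b_r+\tau_r$. Also $1-\sum_rt_{r\to i}=w_i-\sum_r\tau_{r\to i}$, which is non-positive for inactive $i$. Share $\mathrm{opt}(K)$ equally among the elements of $K$ and apply the mass transport principle to \eqref{bethe}. We get
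\begin{equation}
\Phi^\circ\equiv\Phi_k-\frac cde^{-d}=\E\,b_o+\E\,\frac{\mathrm{opt}(K_o)}{\#\{\text{elements of }K_o\}} .
\label{phi0}
\end{equation}
Here $K_o$ is the active component of the root, and the fraction is zero if there is none. The subtracted term counts the empty sets. In particular $k\Phi_k\ge1-s$.

The incidence matrix of a tree factor graph is totally unimodular. Each $K$ therefore carries a dual solution $\pi_r\in\{0,\frac1k,\ldots,1\}$ with $\sum_{r\in\partial i}\pi_r\ge w_i$ for $i\in K$ and $\sum_r\pi_r=\mathrm{opt}(K)$. Give all nodes independent uniform labels in $[0,1]$, and use them to choose in each $K$ one such dual solution and one packing of weight $\mathrm{opt}(K)$. Put $\pi_r=0$ elsewhere.

Let $y_r=b_r+\pi_r$, let $\mathcal M$ be the union of the chosen packings, and let $U$ consist of the elements that are neither weak nor covered by $\mathcal M$. Since $w_i+\sum_{r\in\partial i}b_r=1$, eq.~\eqref{phi0} gives
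\begin{equation}
\sum_{r\in\partial i}y_r\ge1\ \text{ for all }i,\qquad\E\,y_o=\Phi^\circ=\E\sum_{i\in\partial o}\frac{\mathbb I(i\in\mathcal M)}{|\partial i|}+\frac{\Prob[o\in U]}k .
\label{pd}
\end{equation}
All clean elements belong to $U$. By \eqref{good}, every element of $U$ thus lies in at least $(1-2\eps)\lambda$ $k$-sets contained in $U$.

\subsection{Stability}

\begin{lemma}
\label{lan}
Near each point of the $k$-th band, the limit law and $\Phi_k$ are real analytic in $d$. In $\GPP$ they are real analytic in $(d,c)$.
\end{lemma}

\begin{proof}
By \eqref{QR}, the Jacobian of \eqref{de} is
\begin{equation}
J_{ab}=h'(R_a)\,d\,Q_{k-1-a-b},
\label{jac}
\end{equation}
with $Q_j=0$ for $j<0$. A sum of messages that is at most $j/k$ has at most $j$ non-zero terms. At the limit law, \eqref{p0} and \eqref{tail} therefore give
\begin{equation}
Q_0+\cdots+Q_j\le2\lambda_{j+1}\qquad(j<k).
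\label{Qb}
\end{equation}
As $|h'|\le2h$ on $[0,c/2]$, we find $|J_{ab}|\le4P_ad\lambda_{k-a-b}$. All entries are thus at most $d^2$ in absolute value, those of row $0$ are at most $sd^2$, and those with $a,b\ge1$ are at most $4L^{-4}$. If we use $d^3P_0$ as a coordinate in place of $P_0$, all absolute row sums become smaller than one.

The map \eqref{de} is therefore a contraction of a small ball around the fixed point, and it remains so for nearby parameters. Its fixed point in the ball is analytic by the implicit function theorem. The orbit of $T\equiv1/k$ enters the interior of the ball after finitely many steps, and by continuity it does so for nearby parameters too.
\end{proof}

\section{Exact results on finite instances}
\label{sec:exact}

\subsection{Local rules}

A \textit{local rule} assigns a value to each node as a function of its tree of non-backtracking walks of some fixed length, marked with a fixed number of binary digits of the labels.

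The functions $y_r$, $\mathbb I(i\in\mathcal M)$ and $\mathbb I(r\in U)$ are measurable and take finitely many values. By martingale convergence and unimodularity they are almost sure limits of local rules at every node of $\mathbb T$. Fix $0<\eta\le L^{-6}$, label $G$ at random, and apply sufficiently accurate rules to it. We make the rule for $U$ reject every element lying in more than $(1+\eps)\lambda$ $k$-sets. We discard from $\mathcal M$ the sets that meet $U$, meet another member, or repeat an element. By local convergence and \eqref{pd}, w.h.p.:
\begin{enumerate}
\item[(P1)] $y\ge0$, $\sum_ry_r\le(\Phi^\circ+\eta)M$, and $\sum_{r\in\partial i}y_r\ge1$ for all but $\eta M$ non-empty sets;
\item[(P2)] $\mathcal M$ is a packing of non-empty sets that avoids $U$, and $|\mathcal M|+|U|/k\ge(\Phi^\circ-\eta)M$;
\item[(P3)] every element of $U$ lies in at most $(1+\eps)\lambda$ $k$-sets, and all but $\eta M$ of them lie in at least $(1-2\eps)\lambda$ $k$-sets contained in $U$.
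\end{enumerate}
Weak duality and (P1), with the empty sets added back, give w.h.p.
\begin{equation}
N\rho_G\le N\rho_G^{\LP}\le(\Phi_k+3\eta)M .
\label{upper}
\end{equation}
By (P2), a matching lower bound follows once almost all of $U$ is covered by $k$-sets.

\subsection{An almost uniform fractional packing}

For $X,Y\subseteq F$, let $A(X,Y)$ count the ways to choose a $k$-set and an ordered pair of distinct positions in it, the first occupied by an element of $X$ and the second by an element of $Y$. Put $\theta=L^{-4}$.

\begin{lemma}
\label{lmix}
W.h.p., for all $X,Y\subseteq F$,
\begin{equation}
A(X,Y)\le(k-1)\lambda\frac{|X||Y|}M+\theta\lambda\max\{|X|,|Y|\}.
\label{mix}
\end{equation}
\end{lemma}

\begin{proof}
Let $X,Y$ be non-empty, $n=\max\{|X|,|Y|\}$ and $v=\theta\lambda n/2$. Reveal the $k$-sets in turn. Each contributes at most $k^2$. By \eqref{counts} and \eqref{expose}, the conditional means sum to at most $\mu=(1+3/d)(k-1)\lambda|X||Y|/M$. Note that $\mu+v$ is at most the right side of \eqref{mix}, and that $v/\mu\ge\theta M/(4kn)$. The Chernoff bound and the concavity of the logarithm give
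\[
\Prob[A(X,Y)>\mu+v]\le\exp\Big[-\frac v{2k^2}\log\Big(1+\frac v\mu\Big)\Big]\le\exp\Big[-\frac{\theta^2\lambda}{16k^3}\,n\log\Big(1+\frac Mn\Big)\Big]\le\Big(1+\frac Mn\Big)^{-5n}.
\]
For each $n$ there are at most $(eM/n)^{2n}\le(1+M/n)^{4n}$ pairs, and $\sum_{n=1}^M(1+M/n)^{-n}\to0$.
\end{proof}

\begin{lemma}
\label{lflat}
Assume \eqref{mix} and (P3), with $M$ large. There are $U'\subseteq U$ with $|U\setminus U'|\le2\eta M$, and weights $0\le x_i\le(1+\frac1{2L})/\lambda$ on the $k$-sets inside $U'$, such that $\sum_{i\in\partial r}x_i=1$ for all $r\in U'$.
\end{lemma}

\begin{proof}
Delete from $U$ the exceptional elements of (P3). Then delete, one at a time, any element having fewer than $(1-3\eps)\lambda$ $k$-sets inside what remains. If the deleted set $X$ reached size $\lceil2\eta M\rceil$, we would have $A(X,X)\ge\eps\lambda|X|/2$. But \eqref{mix} gives $A(X,X)\le(3k\eta+\theta)\lambda|X|$, which is smaller. The process thus stops at a set $U'$ of the required size. The $k$-sets inside $U'$ form a hypergraph $H$ whose degrees satisfy $|\deg r-\lambda|\le3\eps\lambda$.

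For $z\in\mathbb R^{U'}$ write $z(i)=\sum_{r\in\partial i}z_r$. We claim that
\begin{equation}
\Sigma(z)\equiv\sum_{i\in H}|z(i)|\ge\frac\lambda{100L}\|z\|_1 .
\label{l1}
\end{equation}
Normalize $\|z\|_1=M$. Let $X_t=\{r:|z_r|>t\}$ and $X=X_{L^3}$, so that $|X|\le M/L^3$. Put $\beta=\sum_{r\in X}|z_r|$.

Suppose first that $\beta\ge M/(40L)$. By comparing the largest entry of a set $i$ with the others, we see that
\[
|z(i)|\ge\sum_{r\in\partial i\cap X}|z_r|-2\sum_{(r,u)}\min\{|z_r|,|z_u|\},
\]
where $(r,u)$ runs over the ordered pairs of distinct positions in $i$ with $r\in X$. Summing over $i$ and using \eqref{mix},
\[
\Sigma(z)\ge\frac{\lambda\beta}2-2\int_0^\infty A(X\cap X_t,X_t)\,dt\ge\frac{\lambda M}{80L}-2\Big(\frac k{L^3}+\theta\Big)\lambda M\ge\frac{\lambda M}{100L}.
\]

Suppose instead that $\beta<M/(40L)$. Let $z'$ equal $z$ outside $X$ and zero on $X$. Put $U^+=\{z'>0\}$, $U^-=U'\setminus U^+$, and $\chi=\pm1$ on $U^\pm$. Then
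\[
k\Sigma(z')\ge\sum_{i\in H}z'(i)\chi(i)\ge k\sum_r|z'_r|\deg r-2\int_0^{L^3}\Big[A(\{z'>t\},U^-)+A(\{z'<-t\},U^+)\Big]dt .
\]
The larger of the positive and negative masses of $z'$ is $\frac12(\|z'\|_1+|\sum_rz'_r|)$. By \eqref{mix}, the integral is at most $(k-1)\lambda$ times this mass, plus $2\lambda M/L$. Hence
\[
k\Sigma(z')\ge(1-3k\eps)\lambda\|z'\|_1-(k-1)\lambda\Big|\sum_rz'_r\Big|-\frac{4\lambda M}L .
\]
On the other hand, $\Sigma(z')\ge|\sum_rz'_r\deg r|\ge\lambda|\sum_rz'_r|-3\eps\lambda M$. Adding $k-1$ times this inequality to the previous one yields $(2k-1)\Sigma(z')\ge\lambda M/2$. Therefore $\Sigma(z)\ge\Sigma(z')-2\lambda\beta\ge\lambda M/(5L)$, and \eqref{l1} is proved.

Let $g_r=1-(\deg r)/\lambda$, so that $|g_r|\le3\eps$. By \eqref{l1}, the functional $(z(i))_{i\in H}\mapsto\sum_rg_rz_r$ is well defined on a subspace of $\ell^1(H)$ and has norm at most $300L^{-2}/\lambda$. By the Hahn--Banach theorem it is represented by a vector $x'$ with $\|x'\|_\infty\le300L^{-2}/\lambda$. This means that $\sum_{i\in\partial r}x'_i=g_r$ for all $r$, and $x_i=1/\lambda+x'_i$ has the required properties.
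\end{proof}

These weights, together with $\mathcal M$ and the empty sets, give $N\rho_G^{\LP}\ge(\Phi_k-3\eta)M$ w.h.p. As $\eta$ is arbitrary, \eqref{upper} shows that $\rho_G^{\LP}\to\rho_k$. Finally, any feasible $x$ satisfies $\sum_i|\partial i|x_i\le M$, and hence $k\sum_ix_i\le M+\sum_{j<k}(k-j)N_j$. With \eqref{counts} this gives $k\Phi_k\le1+2L^{-6}$. Part (a) of Theorem \ref{main} is proved.

\subsection{Rounding}

For weights $x$ on the $k$-sets inside $U$, define the loads $\ell_r=\sum_{i\in\partial r}x_i$ and the error $\mathcal E(x)=\sum_{r\in U}(1-\ell_r)^2$. Put $\delta=1/(1+e^{k-1})$.

\begin{lemma}
\label{lround}
Let $U$ be given by a local rule, and let its elements lie in at most $\Delta$ $k$-sets each, with $\Delta$ constant. Suppose that w.h.p.\ some weights in $[0,\delta]$ have $\mathcal E(x)\le2\eta M$. Then w.h.p.\ $U$ contains at least $|U|/k-8\sqrt\eta\,M$ disjoint $k$-sets.
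\end{lemma}

\begin{proof}
\textit{Step 1: local weights.} The function $\mathcal E$ is convex and its gradient is $2k\Delta$-Lipschitz. Run projected gradient descent on the box $0\le x_i\le\delta$, from $x=0$ and with step $1/(2k\Delta)$. After $n$ steps the value exceeds the minimum by at most $k\Delta\|x^*\|_2^2/n\le k\Delta^2M/n$, where $x^*$ is a minimizer \cite{BT}. A bounded number of steps is a local rule, and it achieves $\mathcal E\le4\eta M$. Hence $\sum_{r\in U}|1-\ell_r|\le2\sqrt\eta\,M$.

Divide each $x_i$ by $\max\{1,\max_{r\in\partial i}\ell_r\}$, which costs at most $\sum_r(\ell_r-1)_+$ in total. Then multiply it by $1-\eta$. The resulting weights are local, vanish on sets not inside $U$, and satisfy
\[
0\le x_i\le\delta,\qquad\ell_r\le1-\eta,\qquad\sum_ix_i\ge|U|/k-4\sqrt\eta\,M .
\]

\textit{Step 2: resampling.} Fix a depth and a number of digits that suffice to determine $U$ and $x$. The \textit{colour} of an edge of $G$ is the pair of marked trees of that depth hanging from its two ends. If edges of equal colour exchange their endpoints, the tree seen from every half-edge is unchanged up to that depth. This follows by induction on the depth, as in \cite{BC}.

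The \textit{type} $\kappa$ of a $k$-set is the ordered list of the colours of its edges. It determines the weight $x_\kappa$ of the set. Let $m_\kappa$ be the number of sets of type $\kappa$, and let $H_{\kappa,a}$ consist of the half-edges of elements attached to their $a$-th positions. Reattach each $H_{\kappa,a}$ to these positions by an independent uniform permutation, and call the result $G'$. All types are preserved, so $G'$ is a uniform point of the orbit of $G$ under these permutations, and the orbits partition the pairings. Thus $G'$ has the same law as $G$. It also has the same $U$.

By local convergence the ratios $m_\kappa/M$ converge in probability, to limits that sum to $\lambda/k$. At a cost of $\eta M$ in weight, we keep only a fixed finite family of types, each with $x_\kappa>0$ and a positive limit. We now fix a typical $G$ and use only the randomness of $G'$.

\textit{Step 3: second moment.} Let each element independently select at most one of its half-edges, taking each one that lies in some $H_{\kappa,a}$ with probability $x_\kappa$. Denote the law of this selection by $\nu$. A selection is \textit{balanced} if it contains exactly $q_\kappa=\lfloor x_\kappa m_\kappa-M^{2/3}\rfloor$ half-edges of every $H_{\kappa,a}$.

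Balanced selections have total probability $e^{-o(M)}$. Indeed, by Chebyshev's inequality a typical selection becomes balanced after $O(M^{2/3})$ of its half-edges are dropped. Each drop multiplies its probability by at least $\eta$, because $\ell_r\le1-\eta$. A given outcome arises from at most $e^{O(M^{2/3}\log M)}$ selections.

A selection is \textit{consistent} if every set of $G'$ has all or none of its edges selected. Let $Z=\sum\nu(\sigma)$, the sum being over the balanced consistent selections $\sigma$. If $Z>0$, then $U$ contains $\sum_\kappa q_\kappa$ disjoint $k$-sets of $G'$. We have
\[
\E Z=e^{-o(M)}\,\Pi,\qquad\Pi=\prod_\kappa\binom{m_\kappa}{q_\kappa}^{-(k-1)}.
\]

Two balanced selections can both be consistent only if, for each $\kappa$, they share the same number $\omega_\kappa q_\kappa$ of half-edges in all the $H_{\kappa,a}$. In that case both are consistent with probability
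\[
\prod_\kappa\left[\binom{m_\kappa}{q_\kappa}\binom{q_\kappa}{\omega_\kappa q_\kappa}\binom{m_\kappa-q_\kappa}{(1-\omega_\kappa)q_\kappa}\right]^{-(k-1)}=\Pi^2\exp\Big[(k-1)\sum_\kappa m_\kappa I(x_\kappa,\omega_\kappa)+o(M)\Big].
\]
Here, with $\KL$ the relative entropy between Bernoulli laws,
\[
I(x,\omega)=x\,\KL(\omega\|x)+(1-x)\KL(\omega'\|x),\qquad\omega'=\frac{x(1-\omega)}{1-x}.
\]
The half-edges of the first selection belong to distinct elements. Given the first selection, the numbers of them repeated by an independent sample from $\nu$ are therefore independent binomials of parameters $(q_\kappa,x_\kappa)$, one for each pair $(\kappa,a)$. The prescribed overlaps thus have probability at most $\exp[-k\sum_\kappa q_\kappa\KL(\omega_\kappa\|x_\kappa)]$. There are polynomially many overlap vectors, so
\begin{equation}
\E Z^2\le e^{o(M)}\,\Pi^2\max_\omega\exp\sum_\kappa m_\kappa\Big[(k-1)(1-x_\kappa)\KL(\omega'_\kappa\|x_\kappa)-x_\kappa\KL(\omega_\kappa\|x_\kappa)\Big].
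\label{second}
\end{equation}

For $0<x<1/2$ and $0\le\omega\le1$ one has
\[
\frac{(\omega-x)^2}{1-2x}\log\frac{1-x}x\le\KL(\omega\|x)\le\frac{(\omega-x)^2}{x(1-x)} .
\]
The first inequality is from \cite{Ho,OW} and the second is the $\chi^2$ bound. Since $\omega'-x=x(x-\omega)/(1-x)$, each bracket in \eqref{second} is at most
\[
x(\omega-x)^2\left[\frac{k-1}{(1-x)^2}-\frac1{1-2x}\log\frac{1-x}x\right].
\]
This is non-positive, because $x\le\delta$ means $\log\frac{1-x}x\ge k-1$. Hence $\Prob[Z>0]\ge(\E Z)^2/\E Z^2\ge e^{-o(M)}$.

\textit{Step 4: concentration.} Consider the largest number of disjoint $k$-sets of $G'$ inside $U$. A transposition in one of the permutations changes it by at most two, and the permutations have $O(M)$ entries altogether. By Azuma's inequality it deviates from its mean by more than $\eta M$ with probability $e^{-\Omega(M)}$. Step 3 then forces the mean to be at least $\sum_\kappa q_\kappa-\eta M$. So w.h.p.\ this number is at least $\sum_\kappa q_\kappa-2\eta M\ge|U|/k-8\sqrt\eta\,M$. As $G'$ has the law of $G$, the lemma follows.
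\end{proof}

If $\log\lambda\ge k-1+1/L$, then
\[
\Big(1+\frac1{2L}\Big)\frac{1+e^{k-1}}\lambda\le\Big(1+\frac1{2L}\Big)\big(L^{-12}+e^{-1/L}\big)<1 .
\]
The weights of Lemma \ref{lflat} are thus at most $\delta$, and they have $\mathcal E\le2\eta M$. Lemma \ref{lround} and (P2) give $N\rho_G\ge(\Phi_k-10\sqrt\eta)M$ w.h.p. Together with \eqref{upper}, this proves part (b) of Theorem \ref{main}.

\subsection{The integrality gap}

Suppose that $\log\lambda\le k-1-1/L$. Consider a packing of at least $(1-2L^{-5})M/k$ sets, of which $n_j$ have size $j$. Since $\sum_jjn_j\le M$, we have $\sum_j(j-k)n_j\le2L^{-5}M$. By \eqref{counts}, at most $3L^{-5}M$ sets of the packing then have size different from $k$. The packing therefore contains $m=\lfloor(1-v)M/k\rfloor$ disjoint $k$-sets, where $v=5L^{-4}$.

Given the set sizes, \eqref{expose} bounds the expected number of such families by
\[
\frac{N_k^m}{m!}\Big(1+\frac1d\Big)^m\frac{M!}{(M-km)!\,M^{km}} .
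\]
By Stirling's formula, the logarithm of this bound divided by $M$ is asymptotically at most
\[
\frac{1-v}k\big[\log\lambda-(k-1)+O(v)\big]+v\log\frac1v\le-\frac1{2L^2}+O\Big(\frac{\log L}{L^4}\Big)<0 .
\]
W.h.p.\ there is thus no such packing. As $k\Phi_k\ge1-s$, part (c) follows, and Theorem \ref{main} is proved. \qed

\section{Applications to the phase diagrams}
\label{sec:app}

We do not assume that thermodynamic limits exist for all parameters, and we put
\[
\rho=\limsup_{N\to\infty}\E\rho_G,\qquad\rho^{\LP}=\limsup_{N\to\infty}\E\rho_G^{\LP}.
\]
The statements below hold equally for the lower limits. A \textit{singularity} of a function is a point where it is not real analytic.

\subsection{$\GPP(d,c)$}

The equation $\lambda_k=e^{k-1}$ is solved by
\begin{equation}
c_k(d)=e^d\,(k-1)!\,\Big(\frac ed\Big)^{k-1}.
\label{ck}
\end{equation}

\begin{theorem}
\label{tPP}
Fix $d\ge d_0$ in $\GPP$. For each integer $k$ with $13\log\log d\le k\le\log d-7\log\log d$, the function $c\mapsto\rho$ has a singularity in the interval $|\log(c/c_k)|\le1/\log d$. At the left end of this interval $\rho<\rho^{\LP}$, and at the right end $\rho=\rho^{\LP}$. These $(1-o_d(1))\log d$ intervals are disjoint.
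\end{theorem}

\begin{proof}
For such $k$ we have $L=\log d$, and the whole range $k-2\le\log\lambda_k\le k$ lies in the $k$-th band. This gives disjointness. On that range $\rho^{\LP}=\rho_k$ is analytic, by Lemma \ref{lan}. By Theorem \ref{main}, the difference $\rho_k-\rho$ vanishes for $\log\lambda_k\ge k-1+1/L$ and is positive for $\log\lambda_k\le k-1-1/L$. By the identity theorem it cannot be analytic at every point of the closed interval in between.
\end{proof}

\subsection{$\GPR(d,c)$}

Read the sets as vertices and the elements as hyperedges. Then $\GPR(d,c)$ is the random $c$-uniform hypergraph of average degree $d$. A packing is a strong independent set, that is, a set of vertices meeting each hyperedge at most once. The natural parameter is now $d$.

\begin{theorem}
\label{tPR}
Fix a sufficiently large integer $c$ in $\GPR$. There are at least $(1-o(1))\log\log c$ disjoint intervals inside $[\log c,2\log c]$, where $o(1)$ refers to $c\to\infty$, each containing a singularity of $d\mapsto\rho$. At the left end of each interval $\rho=\rho^{\LP}$, and at the right end $\rho<\rho^{\LP}$.
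\end{theorem}

\begin{proof}
Let $\ell=\log\log c$ and $14\log\ell\le k\le\ell-8\log\ell$. On $[\log c,2\log c]$ the function
\[
\log\lambda_k=\log c-d+(k-1)\log d-\log(k-1)!
\]
decreases in $d$ from a value above $k$ to a negative value. There $L=\log d=\ell+O(1)$, so the range $k-2\le\log\lambda_k\le k$ lies in the $k$-th band. In this range $\rho_k$ is analytic in $d$. By Theorem \ref{main}, $\rho_k-\rho$ vanishes near the left end and is positive near the right end. We conclude as before.
\end{proof}

\subsection{The linear relaxation of $\GPP(d,c)$}

The bands continue up to $k\approx d^{1/18}$, although for $k>\log d$ they fall entirely under case (c) of Theorem \ref{main}. We now show that in this range consecutive bands are different phases of the linear program.

\begin{theorem}
\label{tLP}
Fix $d\ge d_0$ in $\GPP$. The function $c\mapsto\rho^{\LP}$ has at least $d^{1/20}$ singularities.
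\end{theorem}

\begin{proof}
Let $1+\log d\le k<d^{1/18}$. Denote by $\hat c_k$ the lower edge of the $k$-th band, where $\lambda_k=k^{12}$. It suffices to find a singularity in each of the disjoint intervals $(\hat c_k,\hat c_{k-1}]$. On the closure of this interval, $\lambda_{k-1}\le k^{12}\le\lambda_k$. We shall continue $\Phi_k$ analytically across it and compare its slope with that of $\Phi_{k-1}$.

Write $p_a=\Prob[T=a/k]$. Call a fixed point of \eqref{de} \textit{regular} if $p_0\le d^{-2}$ and $p_1\ge1/2$. By \eqref{p0} and \eqref{Qb}, the limit law in the $k$-th band is regular. For any regular fixed point, the compound Poisson recursion $jQ_j=d\sum_{a\ge1}ap_aQ_{j-a}$ gives, for $1\le j<k$, first $Q_{j-1}\le(2k/d)Q_j$ and then $jQ_j=d(p_1+O(k/d))Q_{j-1}$. As $Q_0=\lambda_1e^{dp_0}$, the quantity $q=Q_{k-2}$ satisfies
\[
q=(1+o_d(1))\lambda_{k-1}p_1^{k-2},\qquad p_0+p_1=e^{-R_1}=e^{-(1+o_d(1))q}.
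\]
If $p_1\le0.9$, the first relation gives $q=o_d(1)$, which contradicts the second. Hence $p_1>0.9$ and $q\le1$. If $q\le1/k$, the second relation gives $p_1\ge1-2/k$, and the first then gives $q\ge\lambda_{k-1}/10$. In all cases,
\begin{equation}
R_0\ge\frac{dq}{2k}\ge\frac d{2k}\min\Big\{\frac1k,\frac{\lambda_{k-1}}{10}\Big\}\ge k^{11}.
\label{R0}
\end{equation}
Thus $p_0=e^{-R_0}<d^{-2}$ and $p_0R_0\le e^{-k^{10}}$. Both inequalities defining regularity are therefore strict. All the $p_a$ are positive, because all the $Q_j$ with $0\le j<k$ are.

The entries $J_{ab}=-P_adQ_{k-1-a-b}$ of \eqref{jac} are non-positive. In absolute value they are at most $de^{-k^{10}}$ in row $0$, and at most $d$ in the rest of column $0$. For $a,b\ge1$ with $a+b\ge3$ they are at most $4k^2/d$. With the coordinate $d^3P_0$ as in Lemma \ref{lan}, the matrix $\mathrm{Id}-J$ is strictly diagonally dominant, hence invertible. The implicit function theorem thus applies at every regular fixed point, and these form a compact set. It follows that the limit law of the $k$-th band continues to an analytic branch of regular fixed points over $[\hat c_k,\hat c_{k-1}]$.

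At a fixed point, \eqref{phi} equals $\frac1k\sum_a[1-P_a+P_a\log P_a+R_a/d]$. The derivative of this expression with respect to $P_b$ is $(\log P_b+R_b)/k=0$. At fixed $P$, each $R_a$ is proportional to $c$. Along a branch of fixed points we therefore have
\[
c\,\frac{\mathrm d\Phi}{\mathrm dc}=\frac1{dk}\sum_{a<k}R_a .
\]
At $c=\hat c_{k-1}$, eq.~\eqref{R0} shows that this slope is at least $1/(2k^3)$ on the continued branch. The same formula for the $(k-1)$-th band, with \eqref{Qb}, shows that the slope of $\Phi_{k-1}$ there is at most $2\lambda_{k-1}/d\le2k^{-6}$.

If $\frac cd\rho^{\LP}$ were analytic at every point of $(\hat c_k,\hat c_{k-1}]$, it would equal the continued branch on that interval, since it equals $\Phi_k$ on the $k$-th band. It also equals $\Phi_{k-1}$ just to the right of $\hat c_{k-1}$. Its two one-sided derivatives at $\hat c_{k-1}$ would differ, a contradiction.
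\end{proof}

\section{Conclusions}

With Poissonian set sizes of large mean, the RS solution of \cite{LRT} is the first member of a family of exact solutions indexed by the denominator $k$ of the cavity fields. In its band, the $k$-th solution always gives the LP value. It also gives the MSP size when $\lambda_k$ is above $(1+o_d(1))e^{k-1}$. Neither the instability of the $\{0,1\}$ solution nor an integrality gap at a lower density therefore prevents the relaxation from being tight.

Our counts of singularities are lower bounds, and we made no attempt to optimize $d_0$ or the powers of $L$ in \eqref{band}. The results concern the optimal density and say nothing about the clustering of optimal packings. We have not determined $\rho$ where the gap is positive, the order of the transitions near \eqref{ck}, or the behaviour between consecutive bands. It would be interesting to know the smallest $d$ at which the solution with $k=2$ becomes exact, since eqs.~\eqref{de} and \eqref{phi} are simple enough to be compared with numerical optimization.

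\end{document}
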